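# Forking State-Space Search: The Cost of Heuristics That Can Only Be Tested

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-bounded search does not need the value of its heuristic. It only asks whether a state can be pruned under the current bound. Exponential-binary graph search finds optimal solutions with $O(S_+\log C^*)$ such tests and expansions, where $C^*$ is the optimal cost and $S_+$ counts the states reachable with $f$-value at most $C^*$. This paper asks how much of the logarithmic factor is necessary, assuming non-negative integer costs, an admissible heuristic and a bounded branching factor.

We give a deterministic algorithm that needs $O((S_++\log C^*)\log\log C^*)$ tests and expansions. We also show that the doubly logarithmic factor is optimal: for $N\ge L$, every deterministic algorithm restricted to such tests needs $\Omega(N\log L)$ tests and expansions on some instance with $S_+\le N$ and $C^*\le 2^L$, even with unlimited memory. The hard instances have duplicate paths and an inconsistent heuristic. On trees, $O(S_++\log C^*)$ operations suffice.

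## 1 Introduction and Motivation

Heuristic search algorithms use their heuristic in two ways. A\* uses it to order states, and for this it needs numbers. A cost-bounded search uses it to prune states, and for this a yes/no answer is enough. Many lower bounds come naturally in the second form. Constraint propagation under a cost limit either detects a contradiction or does not, and a bounded search in an abstraction either succeeds or fails. In scheduling, such tests are turned into numbers by repeating them with different limits [Klein and Scholl, 1999].

The exponential-binary graph search (EBGS) of Sturtevant and Helmert [2019] was designed to limit re-expansions, but it has a second property: it uses its heuristic only to prune. It therefore remains available when the heuristic can be tested but not read. The price is a factor of $\log C^*$, because the search starts over for every candidate bound. Is this factor the true cost of having only tests?

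This paper shows that it is not. For deterministic graph search with an admissible heuristic and bounded branching, the worst-case factor is $\Theta(\log\log C^*)$, provided the number of promising states is at least $\log C^*$. On trees the factor disappears and only an additive term remains.

The new algorithm pursues all candidate bounds together. Candidates share a Dijkstra search until it meets too many new states. The search is then forked, and the lower candidates go ahead with a smaller bound. Searches that catch up are merged again. The cost of keeping the number of active searches small is the $\log\log C^*$ factor.

Section 2 defines the model and places the results among earlier bounds. Section 3 describes and analyzes the algorithms, and Section 4 proves the lower bound. The results are theoretical, and we report no experiments.

## 2 State-Space Search with Pruning Tests

We consider finite, solvable state spaces with initial state $s_0$, non-negative integer costs and optimal solution cost $C^*$. Every state has at most $b$ outgoing transitions, and $b$ is treated as a constant. The heuristic $h$ is admissible and takes non-negative integer values. We write $g^*(s)$ for the distance from $s_0$ to $s$. In asymptotic bounds, $\log C^*$ stands for $\log_2(C^*+4)$.

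**Test-Only Algorithms.** We use the black-box interface of Sturtevant and Helmert [2019], with methods *init*, *is_goal*, *succ* and *cost*. States are opaque and can be used only after they have been generated. The method that computes $h(s)$ is replaced by *test*$(s,B)$, which reports whether $h(s)\le B$. A *test-only algorithm* uses this interface and returns an optimal solution on every instance.

**Cost Measures.** An *operation* is a call to *succ* or *test*. Repeated calls are counted each time. Memory and other computation are not charged.

**Promising Paths and States.** A path $\pi$ from $s_0$ to $s$ with cost $g(\pi)$ has $f(\pi)=g(\pi)+h(s)$. It is *promising* if it contains no goal and $f(\pi)\le C^*$. A state is promising if a promising path ends in it. Let $P_+$ and $S_+$ count the promising paths and states. If the state space is a tree, then $P_+=S_+$.

**Bounds for Graph Search.** EBGS performs $O(S_+\log C^*)$ operations. Simulating A\* by an exponential search [Bentley and Yao, 1976] for each heuristic value also costs a logarithmic number of tests per state. Streeter and Smith [2007] study how to schedule calls to a cost-bounded decision procedure, but treat the whole procedure as opaque. We improve on EBGS and show that the improvement is final.

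> **Theorem 1.** There is a deterministic test-only algorithm that performs $O((S_++\log C^*)\log\log C^*)$ operations, without knowing $S_+$ or $C^*$.

> **Theorem 2.** For every deterministic test-only algorithm, every sufficiently large $L$ and every $N\ge L$, there is an instance with $b=2$, an admissible (not necessarily consistent) heuristic, $S_+\le N$ and $C^*\le 2^L$ on which the algorithm performs $\Omega(N\log L)$ operations.

Budgeted graph search [Helmert et al., 2019], the successor of EBGS, can also be run with tests alone. It performs $O(n_G\log C^*)$ operations, where $n_G$ counts the states reachable by a path all of whose prefixes have $f\le C^*$. Apart from the treatment of goal states, $n_G$ equals $S_+$ for consistent heuristics and can be smaller otherwise. Theorem 2 also holds for $n_G$. Theorem 1 is proved for $S_+$ only, and interleaving the two algorithms attains the smaller of the two bounds.

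**Bounds for Tree Search.** Exponential-binary tree search performs $O(P_+\log C^*)$ operations, and Orseau et al. [2019] obtain a similar factor. Karp et al. [1986] and Borst et al. [2023] give bounds independent of $C^*$, but they compare node values with each other, which a single test cannot do. The closest result in our model is that the minimum of $n$ hidden numbers from a universe of size $u$ can be found with $\Theta(n+\log u)$ unary predicates [Gao et al., 1993]. We obtain an additive bound for search.

> **Theorem 3.** There is a deterministic test-only algorithm without duplicate detection that performs $O(P_++\log C^*)$ operations.

This algorithm keeps an open list, so unlike the earlier tree searches it does not run in linear memory.

## 3 Forking State-Space Search

We call the integers $x\ge0$ *candidates* for $C^*$. Each has a weight, initially $1/((x+1)(x+2))$, so the initial weights sum to 1. A *median* of an interval of candidates is a member $z$ such that the members $x\le z$ and the members $x\ge z$ each carry at least half of its weight.

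Querying at a weighted median and reweighting multiplicatively is a standard technique for search with errors [Horstein, 1963; Rivest et al., 1980; Littlestone and Warmuth, 1994]. We use it to reduce the weight of the candidates for which an operation was useful.

### Runs

A *run* is a paused Dijkstra search, with its own labels $g$, open list and closed set. Initially only $s_0$ is open. All runs share one set of *known* states.

A *step at level $y$* does nothing if the open list is empty. Otherwise it closes an open state $s$ of minimum label and proceeds as follows.

1. If $s$ is a goal and $g(s)\le y$, the whole algorithm stops and returns the path to $s$.
2. If $s$ is not a goal, and $s$ is known or *test*$(s,y-g(s))$ succeeds, then $s$ is expanded and becomes known. Its successors that are not closed are relaxed as usual.
3. Otherwise $s$ is pruned.

A step that adds a state to the known set is a *discovery*. A state discovered at a level $y\le C^*$ is promising. Runs have the following property.

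> **(P)** If all steps of a run have level at least $C^*$, then its open list stays nonempty until it returns a solution, and that solution is optimal.

To see this, fix an optimal solution $s_0,\dots,s_r$ whose only goal is $s_r$. We show by induction that each $s_j$ that gets closed has label $g^*(s_j)$. By admissibility it is then expanded, or returned if $j=r$. Before a solution is returned, the first state $s_i$ of the path that is not closed is therefore open with label $g^*(s_i)$. The next state to be closed has label at most $g^*(s_i)\le C^*$. If this state is $s_j$, then $j\ge i$ and its label is at most $g^*(s_j)$, which completes the induction and proves (P).

The levels used within one run will never increase. If a run returns a solution at level $y$, then all its levels were at least $y\ge C^*$. By (P), every returned solution is optimal.

### High-Level Description of the Algorithm

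Algorithm 1 makes a sequence of *attempts*, each with a range parameter $L$ and a budget $m$. An attempt partitions the candidates $0,\dots,X$, where $X=2^L-2$, into intervals called *bands*. These are numbered in increasing order, and each owns a run. The *top* of a band is its largest candidate.

A *move* at level $y$ consists of $30bm$ steps at that level. An attempt proceeds in rounds of at most three phases. The $m$-th discovery of a phase *aborts* the current move. Its run is then restored to its state before the move, but the discovered states stay known.

The *position* of a run is the number of completed moves in it, including those inherited when it was copied. Bands and candidates have the position of their run. The band positions satisfy $p_1>p_2>\cdots$, so lower candidates are further ahead.

*Gap $i$* lies between bands $i$ and $i+1$ and has size $p_i-p_{i+1}$. Gaps keep their identity when bands are renumbered. The *rank* of a gap is $\lfloor\log_2 d\rfloor$, where $d$ is the largest size it has had at any moment of a merge phase. The merge rule is a variant of the logarithmic method of Bentley and Saxe [1980], adapted to merges that can be interrupted.

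A candidate $x$ is *served* in a round if its position increases, or if some phase makes $m$ discoveries at levels at most $x$.

```
Algorithm 1: Forking State-Space Search

function Search()
  for L = 2, 4, 16, 256, ...                  // squared each time
    for m = 1, 2, 4, ...                      // one attempt
      reset the weights and the known set
      create the single band {0, ..., 2^L - 2} with a new run
      repeat 20L times
        Round()
        if the run of the last band has an empty open list
          continue with the next L

function Round()
  // merge phase
  while rank(gap i) <= rank(gap i+1) for some i
    take the least such i and move band i+1 at its top
    if the move aborts: j <- i+1; break
    if bands i and i+1 now have the same position
      unite them, keeping the run of band i+1
  if no move aborted: j <- number of bands
  // advance phase
  for q = 1, ..., j
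    move band q at its top
    if the move aborts
      // split phase
      z <- median of band q
      move a copy of the run of band q at level z
      if this move completes
        the candidates x <= z of band q form a band with the copy
        the others, if any, keep the old run
      break
  halve the weight of every served candidate
```

Uniting and splitting preserve the invariant that every level used in a band's run is at least the top of the band. In particular, levels within a run never increase. The run of the last band uses only level $X$, so by (P) an empty open list there proves $C^*>X$.

### Computational Complexity

We first bound the number of rounds of an attempt and then the number of moves in these rounds.

**Served Weight.** We claim that each round serves at least half of the total weight.

The levels used in a merge phase never decrease. After a move that does not unite two bands, the same $i$ is chosen again. After a union, gaps $1,\dots,i-1$ still have strictly decreasing ranks, so the next move belongs to the united band or a later one. Hence an abort in the merge phase serves all bands after $j$.

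If the advance phase completes, it serves bands $1,\dots,j$. If it aborts at band $q$, the earlier bands have moved and the later ones are served by the $m$ discoveries. The split phase then serves the candidates $x\le z$ of band $q$ if it completes, and the candidates $x\ge z$ if it aborts. This proves the claim, so the total weight after $t$ rounds is at most $(3/4)^t$.

**Number of Rounds.** Suppose that after $t$ rounds no solution has been returned and the last run has a nonempty open list. Let $x=\min(C^*,X)$. Comparing the weight of $x$ with the total shows that $x$ was served in at least $0.4t-2\log_2(x+2)$ rounds.

Discoveries at levels at most $x$ are distinct promising states, so they account for at most $S_+/m$ of these rounds. The other rounds number at most $p$, the position of $x$.

The run of $x$ has a nonempty open list, by (P) if $x=C^*$ and by assumption otherwise. Thus its $30bmp$ steps closed distinct states, each of them $s_0$ or a successor of a known state. At most $3mt$ states are known, so $30bmp\le1+3bmt$ and $p\le t/10+1$. Together these bounds give

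$$t\le 4\,\bigl(S_+/m+2\log_2(x+2)+1\bigr).\tag{1}$$

**Moves outside the Merge Phase.** View a gap of size $d$ as holding $d$ units. The advance and split phases together move a prefix of the candidates forward by one. This creates at most one unit, either in an old gap or in a new gap of size one. A completed merge move transfers a unit from gap $i$ to gap $i+1$.

In $t$ rounds there are therefore at most $t$ units, and no rank exceeds $\log_2t$. When a merge phase ends, gaps $1,\dots,j-1$ have strictly decreasing ranks. So each round makes $O(\log(t+1))$ moves other than completed merge moves.

**Moves within the Merge Phase.** Fix a rank $\rho$. We count the merge moves that take a unit from a gap of rank $\rho$.

The rank of the gap holding a given unit never decreases. When a gap reaches rank $\rho$, it holds $2^\rho$ units, none of which has been in a gap of rank $\rho$ or more before. So at most $t/2^\rho$ gaps ever have rank $\rho$.

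Let $\Psi$ be the size of the first gap of rank $\rho$, or 0 if there is none. By the choice of the least $i$, each move we are counting takes its unit from this gap and lowers $\Psi$ by one. There are two ways for $\Psi$ to grow.

- The gap receives a unit that is new or comes from a lower rank. This happens at most $t$ times.
- A different gap becomes the first of rank $\rho$. This requires some gap to acquire rank $\rho$, or to lose it by growing or disappearing. It happens at most $2t/2^\rho$ times and adds at most $2^{\rho+1}$ each time.

Thus there are at most $5t$ such moves. Summing over $\rho$, we find that $t$ rounds make $O(t\log(t+1))$ moves and hence $O(mt\log(t+1))$ operations.

**Operations over All Attempts.** Fix $L$. By (1), the attempt with $m=1$ lasts $O(S_++\log C^*)$ rounds. It also lasts at most $20L$ rounds, so it costs $O((S_++\log C^*)\log L)$.

If an attempt uses all $20L$ rounds without success, then (1) and $\log_2(x+2)\le L$ give $mL\le S_+$. Every attempt with $m>1$ therefore has $mL\le2S_+$. Each costs $O(mL\log L)$, and together they cost $O(S_+\log L)$.

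A value $L>2$ is reached only if $C^*>2^{\sqrt L}-2$, so $\log L=O(\log\log C^*)$. As $\log L$ doubles each time, the total is $O((S_++\log C^*)\log\log C^*)$. This proves Theorem 1.

### Tree Search

Without duplicate detection the weights alone suffice. Keep an open list of paths, initially the empty path. Each open path has a lower bound $\ell(\pi)\le f(\pi)$, initially $g(\pi)$. Let $\delta=1/(8b)$ and repeat the following.

1. Select an open path $\pi$ of minimum $\ell$. If it ends in a goal, return it.
2. Let $z$ be a median of all candidates, and test whether $f(\pi)\le z$.
3. If so, replace $\pi$ by its successor paths and halve the weights of all $x\ge z$.
4. If not, set $\ell(\pi)\leftarrow\max(\ell(\pi),z+1)$ and multiply the weights of all $x\le z$ by $1-\delta$.

Some prefix of an optimal solution is always open, so a selected path has $\ell(\pi)\le C^*$. In particular, a returned solution is optimal.

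Suppose $Y$ tests have succeeded and $F$ have failed. A success changes the weight of $C^*$ only if $z\le C^*$, and then $\pi$ is promising. A failure changes it only if $z\ge C^*$, and then $\pi$ is never selected again. At most $1+bY$ paths have been generated, so comparing the weight of $C^*$ with the total gives

$$(C^*+2)^{-2}\,2^{-P_+}(1-\delta)^{1+bY}\le(3/4)^Y(1-\delta/2)^F.$$

Using $\ln(4/3)>2/7$ and $-\ln(1-\delta)\le1/(7b)$, we get

$$Y/7+F/(16b)\le P_++1+2\ln(C^*+2).$$

This proves Theorem 3.

## 4 A Matching Lower Bound

We prove Theorem 2 with an adversary that builds the graph while the algorithm explores it. As in the graphs of Mérő [1984], following one path keeps improving the $g$-values of states that were examined before. If the algorithm postpones examining them again for too long, the adversary places the real continuation behind one of them. We show that the algorithm must pay on $R$ different time scales.

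Fix integers $R\ge2$ and $k\ge R$, and let $U=kR$. Set $n_0=1$, and for $0\le\ell<R$ define

$$e_\ell=\lceil5R/(\ell+1)\rceil,\qquad n_{\ell+1}=2(e_\ell+1)\,n_\ell.$$

Let $n=n_R$ and $T=RnU/4$. Since $2(e_\ell+1)\le14R/(\ell+1)$, we have $n\le(14R)^R/R!\le39^R$. Time is measured in operations, and the adversary answers up to $T-1$ of them without showing a goal.

### The Adversary

**Groups and Cells.** A *group* is a binary tree with $R$ leaves, whose root is its *hub*. A *ray* hangs from each leaf. This is a path, initially of one state, that grows by one state whenever its last state is expanded. A *cell* consists of $k$ groups and so has $U$ rays. All these edges cost 0. The adversary keeps a stack of *live* cells.

**Stages and Keys.** The graph is built in *stages*, numbered in the order in which they start. A stage has a root, from which leave a path of $U$ states, the *corridor*, and a possibly empty binary tree. These edges also cost 0. Each leaf of the tree has one edge into a hub, called a *key*.

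Every stage but the first has a parent. The *history* consists of the current stage and its ancestors.

**Fresh Rays.** A group is *spent* once $R^2$ operations have been applied to states on its rays. A ray is *fresh* if its group is not spent and the ray has received no operation since the group's latest key was created. A cell is *cleared* by an operation that takes away its last fresh rays.

**Starting a Stage.** There are two kinds of stages.

- *Push.* When the last corridor state of the current stage is first expanded, its successor is the root of a new child stage, and a new cell is pushed. The first stage is also a push, at time 0 and with root $s_0$.
- *Rollback.* Let $p$ be a stage on the history that has not been the target of a rollback. Let $Z$ be a live cell that was $\kappa$-th from the top of the stack just after $p$ started. The pair $(p,Z)$ is *overdue* if $Z$ has a fresh ray, $Z$ has not been cleared since $p$ started, and $p$ started at least $\kappa RU$ operations ago. After each operation, while some pair $(p,Z)$ is overdue, the adversary does the following. It ends the current corridor in a dead end, pops $Z$ and all cells above it, and starts a new child of the *target* $p$. The new root becomes the successor of the last state of a fresh ray of $Z$. This *entry ray* grows no further.

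When a stage starts, it issues one key to each unspent group of the following cells:

- the new cell, if there is one;
- every live cell that has been cleared since it last received keys;
- every live cell whose latest keys come from a stage that is not on the history.

Consequently, just after a stage starts, every live cell with an unspent group has a fresh ray. Also, every live cell was pushed by a stage on the history.

Each push after the first needs $U$ corridor expansions of its own, and each rollback pops a cell. There are therefore at most $M=Rn$ stages.

### Costs and Heuristic Values

Let $\Lambda=6(M+1)2^{R^2}$, $\sigma_q=\Lambda^{M+1-q}$ and $w_q=3\sigma_{q+1}$. Then

$$\sum_{j>q}2\sigma_j<w_q\le\sigma_q.\tag{2}$$

**Stages.** Stage $q$ has an intended $f$-value $\varphi_q$ and $g$-value $\gamma_q$. The *label* of a key issued by $q$ is $\gamma_q$ plus the cost of the key.

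We set $\varphi_1=3\sigma_1$ and $\varphi_q=\varphi_{\mathrm{parent}(q)}+2\sigma_q$. By (2), if $q$ is $p$ or a descendant of $p$, then

$$\varphi_p\le\varphi_q<\varphi_p+w_p.\tag{3}$$

We set $\gamma_1=0$. A push inherits $\gamma$ from its parent, and a rollback takes the label of the latest key of the group of its entry ray. The states of stage $q$ and of its entry ray have $h=\varphi_q-\gamma_q$.

**Groups.** Consider a group of the cell pushed by stage $p$. Its tree has $h=H_p:=\varphi_p-\gamma_p-2\sigma_p$. For its rays the adversary keeps an interval $J$ of possible $h$-values, initially the $\sigma_p/2$ integers starting at $H_p$.

While the group is unspent, a test on a non-entry ray splits $J$ in two, and the adversary gives the answer that keeps the larger part. Afterwards it answers as if $h=\max J$. There are at most $R^2$ splits, so always $|J|\ge(M+1)w_p$.

Number the keys of the group $j=0,1,\dots$, so that $j<M$. Key $j$ gets the label

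$$\lambda=\varphi_p-\min J-jw_p,$$

using the current $J$. This has three consequences.

- **(K1)** All labels of the group lie in $[\gamma_p+\sigma_p,\gamma_p+2\sigma_p]$, and each is at least $w_p$ below the previous one.
- **(K2)** From the creation of the key onwards, $\lambda+\max J\ge\varphi_p+2w_p-1\ge\varphi_p+w_p$.
- **(K3)** When the key is created, $\lambda+J$ contains all integers in $[\varphi_p,\varphi_p+w_p)$.

A ray chosen as an entry ray has not been tested since the latest key of its group. By (3) and (K3), its $h$-value agrees with all earlier answers.

**Non-Negativity.** If the cell of stage $p$ is live just after $q$ starts, then $\gamma_q\le\gamma_p+\sum_{p<j<q}2\sigma_j$. This follows by induction on $q$. A push does not change $\gamma$. A rollback enters through the cell of some stage $p'$ with $p<p'<q$, and has $\gamma_q\le\gamma_{p'}+2\sigma_{p'}$ by (K1).

By (2) and (K1), $\gamma_q$ is thus below every label that $q$ issues, so all keys have positive cost. The same induction gives $\gamma_q\le\sum_{j<q}2\sigma_j$. Hence $\gamma_q+2\sigma_q<3\sigma_1\le\varphi_q$, and all heuristic values are non-negative.

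### The Final Instance

The adversary stops after $T-1$ operations, or earlier if the algorithm makes no more. Let $\omega$ be the current stage. Its last corridor state is unexpanded and receives an edge of cost $\varphi_\omega-\gamma_\omega$ to the only goal, which has $h=0$. Non-entry rays stop growing and get $h=\max J$. This instance agrees with all answers given, and $b=2$.

Only hubs have several incoming edges, the labels of a group decrease, and a group receives no key after supplying an entry ray. Therefore $g^*$ is $\gamma_q$ on stage $q$ and is the latest label on a group. In particular $C^*=\varphi_\omega<4\sigma_1$. Write $f^*=g^*+h$.

**Kept and Abandoned Stages.** Call a stage *kept* if it is on the final history and *abandoned* otherwise. A cell is kept or abandoned with the stage that pushed it.

Each abandoned stage $q$ satisfies $a<q<a'$ for a kept rollback $a'$ with target $a$. All stages in this range are the push child $a+1$ of $a$ or descend from it. Hence $\varphi_q-\sigma_q\ge\varphi_a+\sigma_{a+1}$. On the other hand $a'>a+1$, so (2) gives $\varphi_a\le C^*<\varphi_a+\sigma_{a+1}$. With (3) we obtain

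$$C^*<\varphi_q-\sigma_q\qquad\text{and}\qquad\varphi_q<C^*+w_a.\tag{4}$$

The non-goal states fall into three classes.

1. Kept stages, their entry rays and the trees of kept cells have $f^*\le C^*$.
2. An abandoned stage $q$, its entry ray and the trees of its cell have $f^*\in[\varphi_q-\sigma_q,\varphi_q]$, by (K1). By (4), they are not promising.
3. Non-entry rays in the cell of stage $p$ have $f^*\ge\varphi_p+w_p>C^*$, by (K2), (3) and (4).

**Admissibility.** In class 1, $f^*\le C^*$ implies admissibility. From class 3 the goal is unreachable.

Let $s$ be in class 2, with $a<q<a'$ as above, and let $Z$ be the cell containing the entry ray of $a'$. Consider the region formed by the stages strictly between $a$ and $a'$ and by the cells other than $Z$ that are popped in stages $a+1,\dots,a'$. It contains $s$ but not the goal.

Corridors and entry rays do not lead out of this region. No key leads from it into $Z$, because $Z$ was not cleared in this period and its latest keys stayed on the history. So a path from $s$ to the goal must use a key from the region into a group that is still live after $a'$ starts. This group was pushed by some stage $p\le a$.

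The group is unspent when $a'$ starts, for otherwise it would never supply an entry ray and could not reach the goal. Its latest key is then off the history, so $a'$ gives it a new one. By (K1), the new label is lower by at least $w_p\ge w_a$. Every solution through $s$ therefore costs at least $C^*+w_a$, which exceeds $f^*(s)$ by (4). Thus $h$ is admissible.

**Promising States.** Let $\nu$ be the number of kept cells. Each kept rollback pops a kept cell, so there are at most $2\nu$ kept stages. Each has a root, $U$ corridor states and at most $R^2\le U$ states on its entry ray. The trees of the kept cells have fewer than $2U\nu$ states.

After a group receives a key from a kept stage, it receives another only if its cell is cleared while the group stays unspent. This takes $R$ operations on the group, so each group receives at most $R$ keys from kept stages. These keys go to kept cells only, so the key trees of kept stages have fewer than $2U\nu$ states. In total,

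$$S_+\le10\,U\nu.\tag{5}$$

### Counting Operations

It remains to show that $\nu<n$. Let $Z_1,\dots,Z_\nu$ be the kept cells, pushed at times $\tau_1<\dots<\tau_\nu$. The corridors ensure $\tau_{i+1}-\tau_i\ge U$.

Let $c(Z,t)=\infty$ if by time $t$ the cell $Z$ has been popped or all its groups are spent. Otherwise let $c(Z,t)$ be the number of times it has been cleared by time $t$.

**Clearing and Popping Take Time.** For $i\le i'$ we claim

$$U\sum_{j=i}^{i'}\min\bigl(R,c(Z_j,\tau_{i'})\bigr)\le2(\tau_{i'}-\tau_i).\tag{6}$$

In a cell that has not been popped, each group has received $R$ operations per clearing, or $R^2$ in total. These cells contribute at most $\tau_{i'}-\tau_i$ to the left side.

A popped kept cell was popped in one of the stages $a+1,\dots,a'$ for some kept rollback $a'$ with target $a$. It was on the stack just after $a$ started, among the top $\kappa$ cells, where $\kappa$ is the depth used by that rollback. The time from the start of $a$ to the start of $a'$ is at least $\kappa RU$.

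These time intervals are disjoint for different kept rollbacks. They lie within $[\tau_i,\tau_{i'}]$, since no kept push falls between $a$ and $a'$. So the popped cells also contribute at most $\tau_{i'}-\tau_i$, and (6) follows.

**Deadlines.** Let $i\le j\le i'<\nu$. For every time $t\ge\tau_{i'+1}+(i'-i+1)RU$ that the game reaches, we claim

$$c(Z_j,t)\ge c(Z_j,\tau_{i'})+1,\tag{7}$$

where $\infty+1=\infty$.

Let $p$ be the parent of the stage that pushed $Z_{i'+1}$. It started in $[\tau_{i'},\tau_{i'+1}]$, stays on the history and is never the target of a rollback. Just after it started, all live cells were kept, so $Z_j$ was either popped already or at depth at most $i'-i+1$.

The pair $(p,Z_j)$ is not left overdue at time $t$. So $Z_j$ has been popped, or has been cleared since $p$ started, or had no fresh ray just after $p$ started. In the last case all its groups are spent. Each case gives (7).

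**Induction over Time Scales.** We show for $0\le\ell\le R$ that every block $Z_i,\dots,Z_{i'}$ of $n_\ell$ consecutive kept cells satisfies

$$\sum_{j=i}^{i'}\min\bigl(\ell,c(Z_j,\tau_{i'})\bigr)\ge\ell\,n_\ell/2.\tag{8}$$

This is trivial for $\ell=0$. Assume it for some $\ell<R$. If another kept cell follows the block, then (6), (8) and the corridors give

$$\tau_{i'+1}-\tau_i\ge\max(1,\ell/4)\,n_\ell U\ge(\ell+1)\,n_\ell U/5.$$

So it takes at least $n_\ell RU$ operations to get from the first push of a block to the first push $e_\ell$ blocks later.

Divide a block of $n_{\ell+1}$ cells into $2e_\ell+2$ blocks of $n_\ell$ cells. Each small block in the first half is followed by at least $e_\ell+1$ others, so its deadline in (7) has passed by the last push of the large block. At that time, and with the cap raised to $\ell+1$, each of its cells contributes at least one more than in (8). The other cells contribute no less. The sum is at least $\ell n_{\ell+1}/2+n_{\ell+1}/2$, as required.

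If $\nu\ge n$, then (6) and (8) with $\ell=R$ give $\tau_n\ge RnU/4=T$. The game is shorter than that, so $\nu<n$, and (5) gives $S_+\le10nkR$. The algorithm has not generated the goal during the game, so it needs at least $T$ operations on this instance.

**Choice of Parameters.** Given $N\ge L$, let $R=\lfloor\log_{40}L\rfloor$ and $k=\lfloor N/(10nR)\rfloor$. Both $10nR^2$ and $\log_2C^*\le2+M\log_2\Lambda$ are at most $R^{O(1)}39^R$, which is at most $L$ when $L$ is large. Hence $k\ge R$, $C^*\le2^L$ and $S_+\le N$. Finally,

$$T=\frac{R\cdot nkR}{4}\ge\frac{RN}{80}=\Omega(N\log L).$$

This proves Theorem 2.

## 5 Conclusions

With an admissible heuristic that can only be tested and a bounded branching factor, deterministic optimal search takes $\Theta(N\log L)$ operations in the worst case over instances with $S_+\le N$ and $C^*\le2^L$, for $N\ge L$. On trees, $O(N+L)$ operations suffice. The $\log C^*$ factor of EBGS can thus be reduced exponentially, but not removed.

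Three questions remain open: (1) whether randomization or a consistent heuristic removes the $\log\log C^*$ factor, (2) whether Theorem 1 holds with $n_G$ in place of $S_+$, and (3) whether it can be achieved with the memory of a single Dijkstra search.
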